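# AN ELEMENTARY PROOF THAT THE MINIMUM KOLMOGOROV DISTANCE ESTIMATOR HAS UNBOUNDED ASYMPTOTIC VARIANCE NEAR THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

Donoho and Liu proved that the asymptotic variance of the minimum Kolmogorov–Smirnov distance estimator of $N(\theta,1)$ location is unbounded over every Kolmogorov–Smirnov neighborhood of the model. We prove this by collapsing the tails of a symmetric, nearly normal distribution onto two distant points. For all large samples the estimator is then exactly a smooth function of the difference of two counts, so the ordinary central limit theorem applies. Short supplements treat continuous distributions whose difference from the fitted normal has a unique maximum and a unique minimum, and the Lévy and Kuiper distances.

## 1. Introduction.

A minimum distance (MD) estimator may behave well at a model and badly arbitrarily close to it. The leading example is Theorem 1 of Donoho and Liu (1988), on the minimum Kolmogorov–Smirnov (KS) distance estimator of $N(\theta,1)$ location. It says that each KS neighborhood of the model contains many distributions under which the estimator is asymptotically normal, and that the resulting asymptotic variances have no finite upper bound.

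Their proof establishes Hadamard differentiability of a supremum, obtains two-sided Lipschitz bounds, applies an implicit function theorem of Fernholz (1983), and transfers the conclusion from a smoothed empirical distribution to the usual one. The underlying difficulty is that the points where the KS distance is attained move with the sample. Here we choose distributions at which these points do not move, and the estimator can be written down. The only probability needed is the Glivenko–Cantelli theorem and the central limit theorem for a three-valued random variable.

Other work in this area develops general limit theory. Rao, Schuster and Littell (1975) studied location estimates based on KS statistics, and Raghavachari (1973) found the limit laws of such statistics under alternatives. The closest work is Kozek (1998), which gives limit laws and Hadamard differentiability for MD estimators based on Kolmogorov–Lévy metrics at continuous distributions (we have seen only its abstract). Cárcamo, Cuevas and Rodríguez (2020) give a short proof that the supremum is directionally Hadamard differentiable. This shortens one step of the original argument, but one must still invoke weak convergence of the empirical process and pass from the distance to its minimizer. We know of no earlier proof by an exact formula.

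Several of our ingredients are borrowed. Altering only the tails is the idea of Donoho and Liu, whose Lemma 4.1 also balances an increasing deviation against a decreasing one. Distant point masses are a customary test of robustness; compare Huber (1964). Recognizing a best uniform fit by two equal and opposite extreme errors is the simplest case of Chebyshev alternation.

We also prove Theorem 2 of Donoho and Liu, which they state without a separate proof. Their Theorems 3–6, on inconsistency and on Hilbertian distances, concern other estimators and are not treated.

*Some notation.* The observations $X_1,X_2,\ldots$ are i.i.d. with distribution function $F$, and $F_n$ is the empirical distribution function. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\Phi_\theta(x)=\Phi(x-\theta)$, and $\|H\|=\sup_x|H(x)|$. The estimator $\hat\theta_n$ minimizes $\mu(F_n,\Phi_\theta)$ over $\theta\in\mathbb R$, where $\mu$ is one of the following.

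| Distance | $\mu(F,G)$ |
|---|---|
| KS | $\Vert F-G\Vert$ |
| Lévy | $\inf\{r>0: G(x-r)-r\le F(x)\le G(x+r)+r \text{ for all } x\}$ |
| Kuiper | $\sup(F-G)-\inf(F-G)$ |

Except in Theorem 3, $\mu$ is the KS distance. In each case the proof shows that, almost surely, the minimizer exists and is unique for all large $n$. By translation equivariance it suffices to consider neighborhoods of $\Phi$.

## 2. Unbounded variance of the minimum KS estimator.

*The distributions.* Fix $0<\delta<1/6$, and define $b>0$ by $\Phi(-b)=3\delta$. Let $Y$ have any distribution $G$ that is symmetric about $0$ and satisfies $\|G-\Phi\|\le\delta$. Then
$$p=P\{Y>b\}=P\{Y<-b\}\in[2\delta,4\delta].$$
Choose any $a$ with $\Phi(-a)<\delta$, so that $a>b$, and let $F$ be the distribution of
$$X=\begin{cases}Y,&|Y|\le b,\\ a\operatorname{sgn}Y,&|Y|>b.\end{cases}\tag{2.1}$$
Let $p_n^-$ and $p_n^+$ be the proportions of the sample at $-a$ and at $a$. Put
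$$g(\theta)=\Phi(\theta-a)-\Phi(-\theta-a).$$
This is an increasing diffeomorphism of $\mathbb R$ onto $(-1,1)$, with $g(0)=0$ and $g'(0)=2\phi(a)$.

THEOREM 1. *Every $F$ of the form* (2.1) *is symmetric and satisfies $\|F-\Phi\|\le4\delta$. Under $F$, almost surely,*
$$\hat\theta_n=g^{-1}(p_n^+-p_n^-)\quad\text{for all large }n.\tag{2.2}$$
*Consequently*
$$\sqrt n\,\hat\theta_n\to_D N(0,\sigma^2),\qquad \sigma^2=\frac{p}{2\phi(a)^2}\ge\frac{\delta}{\phi(a)^2}.\tag{2.3}$$

This contains the whole of Theorem 1 of Donoho and Liu. Given a neighborhood, take $4\delta$ smaller than its radius. The freedom in $G$ supplies an infinite-dimensional family of distributions in the neighborhood at which the estimator is asymptotically normal. For each $G$, letting $a\to\infty$ sends the variance to infinity without leaving the neighborhood. The choice $G=\Phi$ gives examples that, like theirs, differ from the model only in the tails. The proofs are collected in Section 4.

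*Interpretation.* A KS ball is cut out by linear constraints, one for each half-line. Under (2.1), the smallest ball about $F_n$ that meets the model eventually meets it on the same two faces, those belonging to $(-\infty,-a]$ and $[a,\infty)$. The fit must therefore reproduce the observed imbalance between these two tails. Near $\theta=0$ the model's imbalance changes only at rate $2\phi(a)$, so a small sampling error forces a large shift. For $G=\Phi$, $\delta=0.01$ and $a=3$, the asymptotic variance is already about $760$.

## 3. Continuous distributions and other distances.

Nothing in this section is needed for Theorem 1. Its purpose is to recover the other limit laws that Donoho and Liu obtain by their method.

*Continuous distributions.* Their example has a density, and their argument applies when $F-\Phi$ has unique extremes. This case follows from two inequalities and the equicontinuity of the empirical process. The result is not new; compare Kozek (1998). The comparison of sample and population extremizers in its proof is in the spirit of Raghavachari (1973) and of Lemma 4.2 of Donoho and Liu.

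THEOREM 2. *Let $F$ be continuous. Suppose that $\Delta=F-\Phi$ attains its maximum only at $u$ and its minimum only at $v$, with $\Delta(u)=-\Delta(v)$. Then $\sqrt n\,\hat\theta_n\to_D N(0,\sigma^2)$, where*
$$\sigma^2=\frac{\operatorname{Var}\bigl(1\{X_1\le u\}+1\{X_1\le v\}\bigr)}{(\phi(u)+\phi(v))^2}.\tag{3.1}$$
*For $0<p<1/2$ and $a>0$, the mixture $F=(1-2p)\Phi+p\Phi_{-a}+p\Phi_a$ satisfies these conditions and has $\|F-\Phi\|\le p$. For fixed $p$, its $\sigma^2$ tends to infinity with $a$.*

The condition $\Delta(u)=-\Delta(v)$ says only that the best fit to $F$ has been translated to $\theta=0$. The linear term printed by Donoho and Liu has a difference where (3.1) has a sum, and their variance formula differs from ours. This does not affect the truth of their theorem.

*Other distances.* Isolated atoms also give Theorem 2 of Donoho and Liu.

THEOREM 3. *Let $\mu$ be the Lévy or the Kuiper distance. Given $\varepsilon>0$ and $M<\infty$, there is an $F$ with $\mu(F,\Phi)\le\varepsilon$ under which $\sqrt n\,\hat\theta_n\to_D N(0,\sigma^2)$ with $\sigma^2>M$.*

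Our Lévy examples are the symmetric distributions (2.1). Our Kuiper examples have three atoms and are not symmetric.

## 4. Proofs.

Since $F_n$ is constant between observations and $\Phi_\theta$ is continuous and increasing, we have the usual computing formulas
$$\begin{aligned}\sup(F_n-\Phi_\theta)&=\max_i\,\{F_n(X_i)-\Phi_\theta(X_i)\},\\ \sup(\Phi_\theta-F_n)&=\max_i\,\{\Phi_\theta(X_i)-F_n(X_i-)\}.\end{aligned}\tag{4.1}$$
Thus each observed value contributes two terms, and $\|F_n-\Phi_\theta\|$ is the largest term. We work on the event of probability one on which $\|F_n-F\|\to0$ and all observations lie in the support of $F$.

**PROOF OF THEOREM 1.** On $[-b,b]$, the functions $F$ and $G$ agree, as do their left limits. To the left of this interval $F$ and $\Phi$ both lie in $[0,4\delta]$, and to the right both lie in $[1-4\delta,1]$. Hence $\|F-\Phi\|\le4\delta$. Symmetry is clear.

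Single out two of the terms in (4.1):
$$\begin{aligned}L_n(\theta)&=F_n(-a)-\Phi_\theta(-a)=p_n^--\Phi(-\theta-a),\\ R_n(\theta)&=\Phi_\theta(a)-F_n(a-)=p_n^+-\Phi(\theta-a).\end{aligned}$$
The first is strictly increasing in $\theta$ and the second is strictly decreasing. They are equal at $t_n=g^{-1}(p_n^+-p_n^-)$, which is defined for large $n$ and tends to $0$. Their common value at $t_n$ tends to $p-\Phi(-a)>\delta$.

At $\theta=t_n$, every other term is at most $\delta+o(1)$, uniformly. Indeed, the terms from observations in $[-b,b]$ are bounded by
$$\|G-\Phi\|+\|F_n-F\|+\|\Phi-\Phi_{t_n}\|\le\delta+o(1),$$
and the two remaining terms, $\Phi_{t_n}(-a)$ and $1-\Phi_{t_n}(a)$, tend to $\Phi(-a)<\delta$.

Hence, for all large $n$ and every $\theta\ne t_n$,
$$\|F_n-\Phi_{t_n}\|=L_n(t_n)=R_n(t_n)<\max\{L_n(\theta),R_n(\theta)\}\le\|F_n-\Phi_\theta\|.$$
This proves (2.2). Finally, $p_n^+-p_n^-$ is an average of $n$ i.i.d. variables with mean $0$ and variance $2p$. Since $g^{-1}$ has derivative $1/(2\phi(a))$ at $0$, the central limit theorem gives (2.3). □

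**PROOF OF THEOREM 2.** Put $Z_n=\sqrt n(F_n-F)$. We use the following consequence of Donsker's theorem [Billingsley (1968), Theorem 16.4]. If $F$ is continuous, then for each $x$ and each $\eta>0$,
$$\lim_{h\downarrow0}\limsup_nP\Big\{\sup_{|y-x|\le h}|Z_n(y)-Z_n(x)|>\eta\Big\}=0.\tag{4.2}$$

The two maxima in (4.1) are continuous in $\theta$. The first increases strictly from $0$ to $1$, and the second decreases strictly from $1$ to $0$. So $\hat\theta_n$ is their crossing point. With $H_n=F_n-\Phi_{\hat\theta_n}$, this means
$$\sup H_n=-\inf H_n=:d_n.$$

Let $d=\Delta(u)=\|\Delta\|>0$. By minimality, $\|F-\Phi_{\hat\theta_n}\|\le d+2\|F_n-F\|$. Evaluating at $u$ and at $v$ shows that $\Phi(u)-\Phi(u-\hat\theta_n)$ and $\Phi(v-\hat\theta_n)-\Phi(v)$ are both at most $2\|F_n-F\|$. Hence $\hat\theta_n\to0$, and $H_n\to\Delta$ uniformly.

Almost surely there are no ties, so (4.1) provides observations $u_n,v_n$ with $H_n(u_n)=d_n$ and $H_n(v_n)=-d_n+1/n$. Then $\Delta(u_n)\to d$ and $\Delta(v_n)\to-d$. Since $\Delta$ is continuous, vanishes at infinity and has unique extremes, $u_n\to u$ and $v_n\to v$.

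Put $K_n=H_n-\Delta$. The bounds $|H_n|\le d_n$ and $|\Delta|\le d$ give
$$K_n(u_n)+K_n(v)\ge0,\qquad K_n(u)+K_n(v_n)\le1/n.$$
By the mean value theorem, $\sqrt nK_n(x)=Z_n(x)+\sqrt n\,\hat\theta_n\phi(\xi)$ for some $\xi$ within $|\hat\theta_n|$ of $x$. With $c=\phi(u)+\phi(v)$, the two inequalities become
$$-\frac{Z_n(u_n)+Z_n(v)}{c+o(1)}\le\sqrt n\,\hat\theta_n\le-\frac{Z_n(u)+Z_n(v_n)-n^{-1/2}}{c+o(1)}.$$
By (4.2), both ends equal $-(Z_n(u)+Z_n(v))/c+o_P(1)$. The central limit theorem gives (3.1).

For the mixture, $\Delta=p\{(\Phi_{-a}-\Phi)-(\Phi-\Phi_a)\}$ is odd and bounded in absolute value by $p$, and
$$\Delta'(x)=2p\,\phi(x)\{e^{-a^2/2}\cosh(ax)-1\}.$$
So $\Delta$ has its unique maximum at $-v$ and its unique minimum at $v$, where $v>0$ solves $\cosh(av)=e^{a^2/2}$. In particular $v>a/2$. Formula (3.1) reads $\sigma^2=F(-v)/(2\phi(v)^2)$. As $a\to\infty$, we have $\phi(v)\to0$, while
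$$F(-v)\ge\Delta(-v)\ge\Delta(-a/2)\to p.$$
Thus $\sigma^2\to\infty$. □

**PROOF OF THEOREM 3.** *Lévy distance.* Take $F$ as in (2.1), with $4\delta\le\varepsilon$. The Lévy distance is at most the KS distance, so $\mu(F,\Phi)\le\varepsilon$. Let $r_0\in(0,p)$ solve $r+\Phi(r-a)=p$. As $a\to\infty$, $r_0\to p\ge2\delta$, so we may assume $r_0>\delta$.

Consider the equations
$$p_n^-=\Phi(r-a-\theta)+r,\qquad p_n^+=\Phi(r-a+\theta)+r.\tag{4.3}$$
At $(\theta,r)=(0,r_0)$ both right sides equal $p$, and their Jacobian determinant is $-2k(1+k)\neq0$, where $k=\phi(a-r_0)$. So for large $n$ there is a solution $(t_n,r_n)\to(0,r_0)$.

As in (4.1), the inequalities defining $\mu(F_n,\Phi_\theta)$ reduce to
$$F_n(X_i)\le\Phi_\theta(X_i+r)+r,\qquad F_n(X_i-)\ge\Phi_\theta(X_i-r)-r.$$
At $(t_n,r_n)$, equations (4.3) say that the first is an equality at $-a$ and the second is an equality at $a$. All the others hold for large $n$, because the corresponding terms of (4.1) are at most $\delta+o(1)<r_n$. (The proof of that bound used only $t_n\to0$.) Raising $\theta$ forces a strictly larger $r$ at $-a$, and lowering $\theta$ does so at $a$. Hence $\hat\theta_n=t_n$.

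Subtracting the equations (4.3) gives $p_n^+-p_n^-=2t_n(k+o(1))$. So $\sqrt n\,\hat\theta_n$ has a centered normal limit with variance $p/(2\phi(a-r_0)^2)$, which tends to infinity with $a$.

*Kuiper distance.* Fix $0<h<1$, and put $u=1-h$, $w=1+h$ and $q=\Phi(w)-\Phi(u)$. Choose $0<d<\min\{\varepsilon/2,\,q,\,\Phi(-w)\}$. Obtain $F$ from $\Phi$ by collapsing onto $-1$ the interval of mass $d$ immediately to its left, and onto each of $u$ and $w$ the interval of mass $d$ immediately to its right. Then $\Delta=F-\Phi$ satisfies
$$\Delta(u)=\Delta(w)=d,\qquad\Delta((-1)-)=-d,$$
and all its other values and left limits at points of the support of $F$ are $0$. Also $\mu(F,\Phi)=2d<\varepsilon$ and $F(w)-F(u)=q$.

The function $m(\theta)=\Phi_\theta(w)-\Phi_\theta(u)$ has $m(0)=q$ and $m'(0)=\phi(u)-\phi(w)>0$. So for large $n$ there is $t_n\to0$ with
$$m(t_n)=F_n(w)-F_n(u).\tag{4.4}$$
Put $H_n=F_n-\Phi_{t_n}$. Then $H_n(u)=H_n(w)$, and $H_n\to\Delta$ uniformly. By (4.1), for large $n$,
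$$\sup H_n=H_n(u)=H_n(w),\qquad\inf H_n=H_n((-1)-).$$

For an interval $I$, let $e_n(I,\theta)$ be its empirical mass minus its $\Phi_\theta$-mass. Always $e_n(I,\theta)\le\mu(F_n,\Phi_\theta)$, and we have just shown that equality holds at $\theta=t_n$ for both $I=[-1,u]$ and $I=[-1,w]$. Now $e_n(I,\theta)$ increases strictly as $\theta$ moves away from the midpoint of $I$. The two midpoints are $-h/2$ and $h/2$, and $t_n$ eventually lies between them. Any move from $t_n$ therefore increases one of the two excesses, so $\hat\theta_n=t_n$.

By (4.4) and the binomial central limit theorem, $\sqrt n\,\hat\theta_n$ has a centered normal limit with variance
$$\frac{q(1-q)}{(\phi(u)-\phi(w))^2}\sim\frac1{2h\phi(1)}\qquad(h\downarrow0).$$
This does not depend on $d$, and it exceeds $M$ for small $h$. □
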